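# Reactive Navigation Beyond the Centered Disk: Contact Changes of Coordinates and the Sharp Form of Menzin's Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reactive controller for a differential drive robot can be pulled back through any change of pose coordinates that preserves the rolling constraint. We ask when such a change turns a given robot and obstacle, up to an arbitrarily small safety margin, into a point robot and a disk. It does for a star-shaped obstacle and a body that is star-shaped about a point of its wheel axis. It also does for a smooth, positively curved body straddling that axis and a smooth simply connected obstacle with wide enough concavities. This gives safe, almost globally convergent controllers for non-circular robots among separated obstacles. In two further classes we find exact criteria, with obstructions that ordinary topology does not detect. For a round body centered a distance $\ell$ ahead of its wheels, and a dilated obstacle bounded by a smooth simple closed curve, the change of coordinates exists exactly when a bicycle of length $\ell$ tracing that curve has a closed rear track. Menzin conjectured in 1906 that an enclosed area above $\pi\ell^2$ forces such a track, and this is known for convex curves. We disprove the conjecture for general smooth simple closed curves and show that the sharp threshold is $2\pi\ell^2$.

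## 1 Introduction

### 1.1 Motivation and Prior Work

Sensor-based reactive laws bring a robot safely to its goal from almost every start, provided the obstacles are convex, separated and sufficiently round [1]. Building on [13], Vasilopoulos and Koditschek [15] enlarged this class by deforming recognized star-shaped obstacles into disks and pulling the controller back. Later work covers familiar polygons [16]. For differential drive robots, these papers lift a planar deformation to the space of poses through its action on tangent directions.

That construction needs the robot to be a disk centered on its wheel axis. Hybrid laws for general non-convex obstacles also assume a disk [14]. When the exact body is used in a safety filter, the coupling between shape and rolling constraint produces spurious equilibria [3]. It is therefore natural to ask whether the geometry of the robot can be deformed away together with that of the obstacles.

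Lifted planar maps cannot do this, because they carry turns in place to turns in place. However, controllers transfer under a much larger group: the contact transformations of pose space, which may mix turning with driving.

For a round body mounted ahead of its wheels, the question leads to an old problem. From experiments with the hatchet planimeter, Menzin [12] conjectured that a rod of length $\ell$, whose front end repeatedly traces a closed curve of area greater than $\pi\ell^2$, settles into a periodic motion. Foote [6] showed that the return map of the rod is a Möbius transformation, so the conjecture says that this map is hyperbolic. Levi and Tabachnikov [11] proved it for convex curves; see also [7]. To our knowledge the non-convex case has remained open.

### 1.2 Contributions and Organization of the Paper

We call a body and an obstacle *reducible* if a contact transformation turns them, up to any prescribed margin, into a point and a disk (Definition 1). We prove the following.

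1. Reduction is possible for star-shaped obstacles and bodies star-shaped about a point of the wheel axis. It is also possible for smooth convex bodies on that axis and smooth simply connected obstacles, under curvature and size bounds (Theorem 1).
2. For a round obstacle, and a smooth simply connected dilated body that the wheel axis crosses transversally, reduction is possible if and only if the axis meets the dilated body in one interval (Theorem 2).
3. For an offset round body and a smooth simply connected dilated obstacle, reduction is possible if and only if the robot can trace the obstacle once and recover its initial pose (Theorem 3).
4. Every smooth simple closed curve of area at least $2\pi\ell^2$ admits such a motion, and no smaller constant works (Theorem 4). In particular, Menzin's conjecture is false without convexity.

The contact-geometric tools are established ones: convex surfaces and cut-off Hamiltonians [9, 10], monotone holonomy [5], and the use of Bennequin's inequality [2] to prove non-squeezing, in the spirit of [4]. The bicycle's contact structure appears in [7]. What we add are the criteria above, the area inequality, and the curves that show it is sharp.

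We do not obtain a criterion for every body and obstacle, and our controller (Theorem 5) assumes that the robot cannot touch two obstacles at once. Our negative results concern changes of coordinates and do not exclude other controllers.

Section 2 states the problem. Section 3 gives the transformations, the obstructions and the area threshold. Section 4 derives the controller, Section 5 works through examples, and Section 6 concludes. Appendix A contains the proofs, and Appendix B states the results we quote.

## 2 Problem Formulation

The pose of the robot is $q=(x,\psi)\in\mathcal Q:=\mathbb R^2\times S^1$. Here $x$ is any fixed reference point on the *wheel axis*, the line through both wheels. With $e=(\cos\psi,\sin\psi)$ and $n=(-\sin\psi,\cos\psi)$, the dynamics are

$$\dot x=v\,e,\qquad \dot\psi=\omega. \tag{1}$$

The admissible velocities form the kernel of the contact form $\alpha=n\cdot dx$. A *kinematic map* is a diffeomorphism of $\mathcal Q$ that preserves $\ker\alpha$.

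The body is a compact set $A$, written in the frame $(e,n)$ with origin $x$. A compact obstacle $O\subset\mathbb R^2$ forbids the poses

$$C=\{(x,\psi):(x+R_\psi A)\cap O\neq\emptyset\},$$

where $R_\psi$ is rotation by $\psi$. A *model obstacle* is a set $N=\overline{B(p,\delta)}\times S^1$, which is what a disk forbids to a point robot. A *Jordan domain* is the compact region bounded by a smooth simple closed curve.

**Definition 1.** A compact set $C\subset\mathcal Q$ is *reducible* if for every open $U\supset C$ there are a model obstacle $N$ and a compactly supported kinematic map $h$ with

$$C\subset\operatorname{int}h^{-1}(N),\qquad h^{-1}(N)\subset U. \tag{2}$$

It is *locally reducible* if $h$ can always be supported in $U$, in which case $N\subset U$.

The margin is needed. The planes $\ker\alpha$ are tangent to $\partial N$ along two circles, and this is already false on $\partial C$ for an offset round body.

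For navigation, the workspace is compact and convex. It contains finitely many familiar obstacles, with forbidden sets $C_i$, and finitely many unknown convex obstacles. We erode the workspace and dilate the unknown obstacles by $\max_{a\in A}|a|$. Let $\mathcal F_0$ be the set of poses whose position lies in the resulting planar freespace.

**Assumption 1.**

a) That planar freespace satisfies the separation and curvature assumptions of [1] and contains the goal $x_d$.

b) The sets $C_i$ are locally reducible. They have pairwise disjoint open neighborhoods $U_i\subset\operatorname{int}\mathcal F_0$ that miss $\{x_d\}\times S^1$.

The problem is to decide which sets $C$ are reducible and, under Assumption 1, to find a collision-free feedback that brings $x$ to $x_d$ from almost every pose outside the margins.

## 3 Layers of Pose Space and the Transformations Between Them

We follow the layered description of [15], with each layer now a set of poses. The *physical layer* is $\mathcal F_0\setminus\bigcup C_i$. The *model layer* is $\mathcal F_{model}=\mathcal F_0\setminus\bigcup\operatorname{int}N_i$. The *mapped layer* is $\mathcal F_{map}=h^{-1}(\mathcal F_{model})$. We construct $h$ one obstacle at a time.

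### 3.1 Kinematic Flows

A smooth function $H$ on $\mathcal Q$ defines the vector field

$$X_H=H\,n-(\partial_\psi H)\,e+(e\cdot\nabla_xH)\,\partial_\psi. \tag{3}$$

Direct computation gives $\alpha(X_H)=H$ and $\mathcal L_{X_H}\alpha=(n\cdot\nabla_xH)\alpha$, so its flow consists of kinematic maps. Cutting off $H$ preserves this property.

Call a compact domain $C$ with smooth boundary *collared* if some $X_H$ points strictly outward along $\partial C$. This says that $\partial C$ is convex in the sense of Giroux [9]. The next two lemmas are elementary forms of his criterion and his flexibility argument.

**Lemma 1.** Let $\partial C$ be a torus with angular coordinates $(\sigma,s)$ in which $\alpha|_{\partial C}$ is a nowhere zero multiple of $c(\sigma)\,d\sigma-u(\sigma,s)\,ds$. Then $C$ is collared if some smooth periodic function $g(\sigma)$ satisfies

$$u\,g'-g\,\partial_\sigma u>0. \tag{4}$$

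**Lemma 2.** Let $C_t$, $0\le t\le1$, be collared domains in an open set $W$, varying continuously in the $C^1$ sense, with $C_0=N$ a model obstacle. For every open $U\supset C_1$, some kinematic map compactly supported in $W$ satisfies (2) for $C=C_1$.

*Proofs.* See Appendix A.1.

### 3.2 Bodies That Meet the Wheel Axis

**Theorem 1.** The forbidden set $C$ is locally reducible in each of the following cases.

a) $A$ is star-shaped about the reference point and $O$ is star-shaped. No smoothness is required.

b) $A$ is a convex Jordan domain with positive boundary curvature and the reference point in its interior, and $O$ is a Jordan domain. Moreover, for some $r_0$:

- $A\subset B(0,r_0)$;
- every radius of curvature of $\partial A$ is less than $r_0$;
- every point of $\partial O$ lies on a disk of radius $r_0$ whose interior misses $O$.

*Proof.* See Appendix A.1.

The position of the wheel axis matters. If $O$ is a disk of radius $s_0$ centered at $p$, then $C$ equals

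$$C_K:=\{(x,\psi):R_{-\psi}(p-x)\in K\},\qquad K=A\oplus\overline{B(0,s_0)}.$$

**Theorem 2.** Let $K$ be a Jordan domain with the reference point in its interior. Suppose the wheel axis crosses $\partial K$ transversally, in $2k$ points. Then $C_K$ is reducible if and only if $k=1$, and in that case it is locally reducible.

*Proof.* See Appendix A.1.

### 3.3 Offset Round Bodies

Now let the body be a disk of radius $r$ centered at $y=x+\ell e$, with $\ell>0$. Suppose the dilated obstacle $\Omega=O\oplus\overline{B(0,r)}$ is a Jordan domain. The forbidden set is $C^\Omega:=\{y\in\Omega\}$, and $\alpha=n\cdot dy-\ell\,d\psi$. A path of $y$ therefore determines the heading through the bicycle equation

$$\ell\,\dot\psi=n(\psi)\cdot\dot y. \tag{5}$$

The fields $\partial_\psi$, $\cos\psi\,\partial_\psi$ and $\sin\psi\,\partial_\psi$ span the Lie algebra of the Möbius group of the circle. Hence the *transport* along a path, which sends the initial heading to the final one, is a Möbius map [6].

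Let $P:\mathbb R\to\mathbb R$ be the transport of the real-valued heading once counterclockwise around $\partial\Omega$, and put $D(\psi)=P(\psi)-\psi$. We say that $\Omega$ *has a closed track* if $D(\psi)\in2\pi\mathbb Z$ for some $\psi$.

**Lemma 3.** For every Jordan domain, $D>0$ and $\min D<2\pi$. Thus a closed track exists if and only if $\max D\ge2\pi$. If $\Omega$ has a closed track, then $\max D>2\pi$ for every Jordan domain containing $\Omega$ in its interior.

*Proof.* See Appendix A.1.

When $\max D>2\pi$, the return map is a hyperbolic Möbius map, and we call $\Omega$ *hyperbolic*.

**Theorem 3.** For a Jordan domain $\Omega$, the following are equivalent.

a) $\Omega$ has a closed track.

b) $C^\Omega$ is reducible.

c) Every neighborhood of $C^\Omega$ contains the image of a model obstacle under a compactly supported kinematic map.

If $\Omega$ contains a closed disk of radius $\ell$, as it does when $\ell\le r$, then $C^\Omega$ is locally reducible.

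*Proof.* See Appendix A.1.

Condition (c) extends the obstruction to other shapes. If $\Omega$ has no closed track, then no compact subset of $C^\Omega$ is reducible, whichever body and obstacle produce it.

### 3.4 The Sharp Area Threshold

**Theorem 4.**

a) Every Jordan domain of area at least $2\pi\ell^2$ has a closed track. Every Jordan domain of greater area is hyperbolic.

b) For every $a<2\pi$, some Jordan domain of area greater than $a\ell^2$ has no closed track.

*Proof.* See Appendix A.2.

Taking $a=\pi$ disproves Menzin's conjecture for non-convex curves. Every Jordan domain is a dilated obstacle for small enough $r$. So $2\pi\ell^2$ is also the best area bound for reducibility that holds for all body radii.

The idea is as follows. Each element of enclosed area contributes a small rotation of the hyperbolic plane to $P$. The total rotation angle is at least the area divided by $\ell^2$, and it is close to that value when all the rotations have nearly the same center. A closed track appears when the angle reaches $2\pi$. For a round disk the centers are spread out, and this happens already at area $\pi\ell^2$. We bring the centers together by attaching pieces of the domain through thin spirals.

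## 4 Reactive Controller

**Construction.** Under Assumption 1, choose $h_i$ supported in $U_i$ and $N_i\subset U_i$ as in Definition 1. Let $h$ be the composition of the $h_i$. Rigid motions of the plane act as kinematic maps and preserve the class of model obstacles. Each $h_i$ can therefore be prepared once for a catalogued shape and margin, then conjugated by the sensed placement.

Write (1) as $\dot q=\mathbf B(q)(v,\omega)^\top$, where the $3\times2$ matrix $\mathbf B$ has orthonormal columns. Let $\hat{\mathbf u}$ be the limited-range differential drive law of [1] on $\mathcal F_{model}$. We use

$$\mathbf u(q)=\mathbf B(q)^\top\,[D_qh]^{-1}\,\mathbf B(h(q))\,\hat{\mathbf u}(h(q)). \tag{6}$$

**Qualitative properties.** At most one $h_i$ is active at any pose. For a finite catalogue with fixed margins, (6) depends only on obstacles within a fixed distance of the robot.

**Theorem 5.** Under Assumption 1, the set $\mathcal F_{map}$ is collision-free and contains $\mathcal F_0\setminus\bigcup U_i$. The law (6) leaves it positively invariant and steers almost every pose in it to the position $x_d$. The distance from the position of $h(q)$ to $x_d$ never increases.

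*Proof.* See Appendix A.3.

## 5 Worked Examples

**A rectangular robot.** Let a rectangle contain its reference point, and let $O$ be star-shaped about $p$. The proof of Theorem 1(a) obtains $h$ by integrating (3) backward in time with $H=\chi\,n\cdot(x-p)$, where $\chi$ is a cutoff around $C$. The robot may start alongside the obstacle, at a pose from which it cannot turn in place. No lifted planar map allows this, since its preimage of $N$ is a union of full turning circles.

**A chevron.** Take a thin, rounded V-shaped body with a wheel on each arm and its apex in front, and let the obstacle be a thin round post. The body is star-shaped about its apex, and an ordinary diffeomorphism carries $C$ to a model obstacle. But the wheel axis meets $K$ in two intervals, so by Theorem 2 no kinematic map reduces $C$. Replacing the body by its convex hull makes $C$ reducible.

**A round payload on a boom.** If $\Omega$ is a disk, equation (10) below shows that it has a closed track exactly when its radius is at least $\ell$. So $C^\Omega$ is reducible exactly from Menzin's area $\pi\ell^2$ onward. The point $y$ can always be steered as a fully actuated particle if the heading is ignored. What fails below the threshold is the equivalence of the full pose dynamics with the model.

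## 6 Conclusion and Future Work

Contact transformations can absorb the shape of a differential drive robot along with the shapes of its obstacles. We have given two sufficient conditions for this and exact criteria in two classes. For offset round bodies, the criterion is the existence of a closed bicycle track, whose sharp area threshold is twice the one Menzin proposed.

The main open case is that of narrow passages, where the forbidden sets overlap and disks no longer give a model of the right topology. We also have no bounds on the derivatives of $h$ as the margin shrinks. An implementation with limited actuators would need them.

## References

1. Arslan, O., Koditschek, D.E.: Sensor-based reactive navigation in unknown convex sphere worlds. WAFR (2016)
2. Bennequin, D.: Entrelacements et équations de Pfaff. Astérisque 107–108, 87–161 (1983)
3. Chen, Y.-H., Liu, S., Xiao, W., Belta, C., Otte, M.: Exact signed-distance control barrier functions via Minkowski operations for safe navigation among polytopes. arXiv:2608.02886 (2026)
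4. Eliashberg, Y.: New invariants of open symplectic and contact manifolds. J. Amer. Math. Soc. 4, 513–520 (1991)
5. Eliashberg, Y., Thurston, W.: Confoliations. AMS (1998)
6. Foote, R.: Geometry of the Prytz planimeter. Rep. Math. Phys. 42, 249–271 (1998)
7. Foote, R., Levi, M., Tabachnikov, S.: Tractrices, bicycle tire tracks, hatchet planimeters, and a 100-year-old conjecture. Amer. Math. Monthly 120, 199–216 (2013)
8. Geiges, H.: An Introduction to Contact Topology. Cambridge University Press (2008)
9. Giroux, E.: Convexité en topologie de contact. Comment. Math. Helv. 66, 637–677 (1991)
10. Giroux, E.: Structures de contact sur les variétés fibrées en cercles au-dessus d'une surface. Comment. Math. Helv. 76, 218–262 (2001)
11. Levi, M., Tabachnikov, S.: On bicycle tire tracks geometry, hatchet planimeter, Menzin's conjecture, and oscillation of unicycle tracks. Experiment. Math. 18, 173–186 (2009)
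12. Menzin, A.L.: The tractigraph, an improved form of hatchet planimeter. Engineering News 56, 131–132 (1906)
13. Rimon, E., Koditschek, D.E.: Exact robot navigation using artificial potential functions. IEEE Trans. Robot. Autom. 8, 501–518 (1992)
14. Sawant, M., Polushin, I., Tayebi, A.: Hybrid feedback control design for non-convex obstacle avoidance. arXiv:2304.10598 (2023)
15. Vasilopoulos, V., Koditschek, D.E.: Technical report: Reactive navigation in partially known non-convex environments. arXiv:1807.08432 (2018)
16. Vasilopoulos, V., Pavlakos, G., Schmeckpeper, K., Daniilidis, K., Koditschek, D.E.: Reactive navigation in partially familiar planar environments using semantic perceptual feedback. arXiv:2002.08946 (2020)
17. Waldhausen, F.: On irreducible 3-manifolds which are sufficiently large. Ann. of Math. 87, 56–88 (1968)

## A Proofs

### A.1 Proofs of Results in Sections 3.1–3.3

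**Proof of Lemma 1.** The identities after (3) and Cartan's formula give

$$\iota_{X_H}(\alpha\wedge d\alpha)=H\,d\alpha+\alpha\wedge dH.$$

Since $\alpha\wedge d\alpha$ is a volume form, $X_H$ is transverse to $\partial C$ exactly where the right side restricts to a nonzero form.

Write $\alpha|_{\partial C}=f\beta$ with $\beta=c\,d\sigma-u\,ds$, and let $H$ extend $fg$. The restriction is

$$f^2(g\,d\beta+\beta\wedge dg)=f^2(ug'-g\,\partial_\sigma u)\,d\sigma\wedge ds\neq0.$$

So one of $\pm X_H$ points outward. ∎

**Proof of Lemma 2.** Call $t$ *good* if for every open $U\supset C_t$ there is a kinematic map $G$, compactly supported in $W$, with $C_t\subset\operatorname{int}G(N)$ and $G(N)\subset U$. A short outward flow shows that $0$ is good. We show that goodness is locally constant; then $h=G^{-1}$ at $t=1$ proves the lemma.

Fix $t_0$. Choose $H$ compactly supported in $W$ with $X_H$ outward on $\partial C_{t_0}$, and let $\phi_\tau$ be its flow. The sets $S_\tau=\phi_\tau(C_{t_0})$ satisfy $S_\tau\subset\operatorname{int}S_{\tau'}$ for $\tau<\tau'$. For $t$ near $t_0$, the field is also outward on $\partial C_t$, and $S_{-1}\subset C_t\subset S_1$.

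Let $s$ and $t$ be two such parameters, with $s$ good, and let $U\supset C_t$ be open. Choose $G$ with $C_s\subset G(N)\subset S_2$. Then

$$\phi_{-5}(C_t)\subset S_{-4}\subset\phi_{-3}G(N)\subset S_{-1}\subset C_t.$$

Let $\chi$ be supported in $U$ and equal to $1$ near $C_t$, and let $\phi'$ be the flow of $X_{\chi H}$. Backward orbits from $C_t$ stay in $C_t$, so $\phi_{-5}(C_t)=\phi'_{-5}(C_t)$.

It follows that $\phi'_6\phi_{-3}G(N)$ contains $\phi'_1(C_t)$, which is a neighborhood of $C_t$. It lies in $U$ because $\phi'$ preserves $U$. Hence $t$ is good. ∎

**Proof of Theorem 1.** (a) Let $O$ be star-shaped about $p$. Each slice $O-R_\psi A$ of $C$ is then star-shaped about $p$. For $H=n\cdot(x-p)$, formula (3) gives the dilation $\dot x=x-p$, $\dot\psi=0$.

Let $\chi$ be compactly supported in $U$ and equal to $1$ near $C$. The time $-\tau$ flow $h$ of $X_{\chi H}$ acts on $C$ by $x\mapsto p+\mathrm e^{-\tau}(x-p)$. Since $\{p\}\times S^1\subset C$, some model obstacle $N$ centered at $p$ lies in $U$. For large $\tau$ we have $h(C)\subset\operatorname{int}N$. Also $h^{-1}(N)\subset U$, because $h(U)=U$.

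(b) Parametrize $\partial O$ counterclockwise by arclength as $o(s)$, with tangent angle $\tau(s)$ and curvature $\kappa=\tau'\ge-1/r_0$. Parametrize $\partial A$ by the angle $\sigma$ of its outward normal, as $a(\sigma)=(a_1,a_2)$. Then $a'=r_A(-\sin\sigma,\cos\sigma)$ with $0<r_A<r_0$.

Let $C_\lambda\subset C$ be the forbidden set of the body $\lambda A$, for $0\le\lambda\le1$. The externally tangent placements are

$$\psi=\tau(s)+\tfrac\pi2-\sigma,\qquad x=o(s)-\lambda R_\psi a(\sigma). \tag{7}$$

By Blaschke's rolling theorem, a body so placed lies in the exterior disk of radius $r_0$ at $o(s)$ and meets its boundary only there. So (7) is injective. At fixed $\psi$ we have $\partial_sx=(1+\lambda\kappa r_A)\,o'\ne0$, so (7) traces a smooth simple closed curve.

Every boundary point of the corresponding slice of $C_\lambda$ is a tangent placement. The slice is compact with nonempty interior, so it is the region bounded by this curve. Thus (7) parametrizes $\partial C_\lambda$, smoothly in $\lambda$.

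Substituting (7) into $\alpha$ gives

$$\alpha|_{\partial C_\lambda}=\lambda(a_1-a_2')\,d\sigma-u\,ds,\qquad u=\cos\sigma+\lambda\kappa a_1.$$

Here $\partial_\sigma u=-(1+\lambda\kappa r_A)\sin\sigma$. Since $0<a_1(0)<r_0$ and $-r_0<a_1(\pi)<0$, we have $u\cos\sigma>0$ near $\sigma=0$ and $\sigma=\pi$. For $g=\tanh(j\sin\sigma)$, the left side of (4) is

$$j\,u\cos\sigma\,\operatorname{sech}^2(j\sin\sigma)+(1+\lambda\kappa r_A)\sin\sigma\,\tanh(j\sin\sigma).$$

Near $\sigma=0$ and $\sigma=\pi$, the first term is positive and the second is nonnegative. Elsewhere the second term dominates for large $j$. So every $C_\lambda$ is collared.

At $\lambda=0$ this argument needs no bound on $\kappa$, so $O'\times S^1$ is collared for every Jordan domain $O'$. Grow a small disk inside $O$ to $O$, and then increase $\lambda$ from $0$ to $1$. The whole family lies in $C$, so Lemma 2 applies with $W=U$. ∎

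**Proof of Theorem 2.** In the coordinates $b=R_{-\psi}(p-x)$ and $\psi$, we have $\alpha=-db_2-b_1\,d\psi$. The wheel axis is $b_1=0$. Parametrize $\partial K$ by $\sigma$. Then $\alpha|_{\partial C_K}$ has the form in Lemma 1, with $s=\psi$ and $u=b_1(\sigma)$.

Near each of the $2k$ simple zeros of $u$, put $g=-\operatorname{sign}u'$. On an interval between consecutive zeros, $g/u$ then increases from $-\infty$ near the left end and to $+\infty$ near the right end. Extend $g$ so that $(g/u)'>0$ on the whole interval. This gives (4), so $C_K$ is collared. The function $g$ has exactly $2k$ zeros.

*Sufficiency.* If $k=1$, choose a diffeomorphism from the unit disk onto $K$ that is a dilation near the origin and takes the vertical diameter onto $K\cap\{b_1=0\}$. The images of concentric disks lead from a round disk to $K$, and their boundaries cross the axis transversally twice. Lemma 2 gives local reducibility.

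*Necessity.* The flow of the transverse field identifies a neighborhood of $\Sigma_0=\partial C_K$ with a slab in $\Sigma_0\times\mathbb R$ carrying a translation-invariant contact structure. Its dividing set $\{g=0\}$ consists of $2k$ circles $\sigma=\text{const}$.

If $C_K$ is reducible, we can place $\Sigma=h^{-1}(\partial N)$ inside this slab, separating its ends. The projection $\Sigma\to\Sigma_0$ has degree $\pm1$ and so induces an isomorphism of fundamental groups. By (B3), $\Sigma$ is isotopic to $\Sigma_0$.

Let $\Lambda\subset\Sigma$ be the preimage of a turn in place on $\partial N$. It is Legendrian. The contact planes twist along it by $\pm1$ relative to $\Sigma$, because $e$ turns once relative to the fixed tangent line of the model circle.

Since $h$ is compactly supported, $\Lambda$ is homotopic outside $C_K$ to a distant turn in place. Along such a turn, $b$ winds once around $K$. So $\Lambda$ has intersection number $\pm1$ with each dividing circle. By (B2) its twisting is at most $-k$, which forces $k=1$. ∎

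From here on we rescale so that $\ell=1$. For a smooth family of paths $y(\theta,t)$, define the admissible fields

$$\Theta=\partial_\theta+(n\cdot y_\theta)\,\partial_\psi,\qquad T=\partial_t+(n\cdot y_t)\,\partial_\psi. \tag{8}$$

Since $\partial_\psi n=-e$, their bracket is

$$[T,\Theta]=J\,\partial_\psi,\qquad J=\det(y_t,y_\theta). \tag{9}$$

On the circle $y=t(\cos\theta,\sin\theta)$, equation (5) becomes

$$\frac{d}{d\theta}(\psi-\theta)=t\cos(\psi-\theta)-1. \tag{10}$$

For $t<1$, the rotation number of $P$, measured in turns, is $1-\sqrt{1-t^2}$, so $0<D<2\pi$. For $t=1$ there is a closed track. For $t>1$, equation (10) has two simple equilibria, and $D-2\pi$ takes both signs.

**Proof of Lemma 3.** Let $\Omega_0\subset\operatorname{int}\Omega_1$ be Jordan domains. Fill the annulus between them by counterclockwise curves $y(\cdot,t)$, $0\le t\le1$, with $J>0$. Define a new heading coordinate $\eta$ by $T\eta=0$ and $\eta=\psi$ at $t=0$.

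In the coordinates $(\theta,t,\eta)$ we have $T=\partial_t$ and $\Theta=\partial_\theta+f\partial_\eta$. Equation (9) gives $\partial_tf=J\eta_\psi>0$. By comparison of scalar differential equations, a conjugate of $P_{\Omega_1}$ is strictly greater than $P_{\Omega_0}$.

Conjugation preserves the signs taken by $D$ and by $D-2\pi$. Comparison with a small inscribed disk gives $D>0$. Comparison with a large circumscribed disk gives $\min D<2\pi$. Comparison of $\Omega$ with a larger domain gives the last assertion. ∎

The next lemma yields both the obstruction and the area bound.

**Lemma 4.** Suppose the Jordan domain $\Omega$ has no closed track. Then there is $\rho_1\in(0,1)$ with the following properties.

i) $\operatorname{area}\Omega\le2\pi\rho_1$.

ii) $C^\Omega$ is contactomorphic to the solid torus $\{|\zeta_1|^2\le\rho_1\}$ in the standard contact sphere $S^3\subset\mathbb C^2$. The boundary class along which $y$ and $\psi$ each wind once counterclockwise corresponds to the meridian of the complementary solid torus.

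*Proof.* Put the origin inside $\Omega$. Parametrize $\Omega$ by a diffeomorphism from a disk, written in polar coordinates as $y(\theta,t)$, $0\le t\le1$, that is the identity near the origin.

By Lemma 3, each curve $y(\cdot,t)$ with $t>0$ has $0<D<2\pi$. Its return map $P_t$ is therefore elliptic, with rotation number $\rho(t)\in(0,1)$. The fixed point of $P_t$ in the hyperbolic plane depends smoothly on $t$. So a smooth family of Möbius maps conjugates $P_t$ to the rotation by $2\pi\rho(t)$.

Use these maps to define a heading coordinate $z$ at $\theta=0$, and extend it by $\Theta z=\rho(t)$. The conjugacy makes $z-\psi$ periodic in both $\theta$ and $\psi$.

We can arrange that $z$ is smooth at $y=0$. For small $t$, take

$$z_\psi=\frac{\sqrt{1-|y|^2}}{1-y\cdot e},$$

with $z-\psi$ of mean zero in $\psi$. This is a Möbius coordinate, and (10) gives $\Theta z=1-\sqrt{1-t^2}=\rho(t)$.

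(i) Put $\mu=Tz$. Applying (9) to $z$ gives

$$\rho'-\Theta\mu=J\,z_\psi. \tag{11}$$

In the coordinates $(\theta,z)$, the field $\Theta=\partial_\theta+\rho\,\partial_z$ is constant on each torus $t=\text{const}$. So $\Theta\mu$ integrates to zero there. Since $\int z_\psi\,d\psi=2\pi$, the Cauchy–Schwarz inequality gives

$$4\pi^2\rho'=\iint Jz_\psi\,dz\,d\theta=\iint Jz_\psi^2\,d\psi\,d\theta\ \ge\ 2\pi\int J\,d\theta.$$

In particular $\rho'>0$ for $t>0$. Integrating in $t$ proves (i), with $\rho_1=\rho(1)$.

(ii) The contact structure is the kernel of $\alpha_1$, where

$$\alpha_\lambda=dz-\rho\,d\theta-\lambda\mu\,dt.$$

The form $\alpha_1$ is smooth across $y=0$, being $\alpha$ normalized to equal $1$ on $\partial_z$. The form $\alpha_0$ is smooth and contact there because $\rho=1-\sqrt{1-t^2}$.

By (11), $\alpha_\lambda\wedge d\alpha_\lambda$ equals, up to a fixed sign,

$$\big((1-\lambda)\rho'+\lambda Jz_\psi\big)\,dt\wedge d\theta\wedge dz.$$

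This is a convex combination of two volume forms of the same orientation, also at $y=0$ by continuity. So every $\alpha_\lambda$ is contact.

The form $\partial_\lambda\alpha_\lambda=-\mu\,dt$ vanishes on $\Theta\in\ker\alpha_\lambda$. The field in (B4) is therefore a multiple of $\Theta$ for $t>0$, and is tangent to the boundary. Its flow is an isotopy of $C^\Omega$ that identifies $\ker\alpha_0$ with $\ker\alpha_1$.

Finally, the embedding

$$(\zeta_1,\zeta_2)=\big(\sqrt\rho\,\mathrm e^{i(z-\theta)},\ \sqrt{1-\rho}\,\mathrm e^{iz}\big)$$

pulls the standard contact form back to $\rho(dz-d\theta)+(1-\rho)\,dz=\alpha_0$. Along a meridian of the complementary solid torus, $\zeta_1$ is constant and $\zeta_2$ turns once. There $\theta$ and $z$ each turn once. ∎

**Proof of Theorem 3.** We first show that $C^\Omega$ is collared when $\Omega$ is hyperbolic. Its return map is then smoothly conjugate to the time $2\pi$ map of $d\sigma/d\theta=-c\sin\sigma$, for some $c>0$. Transporting the conjugacy along orbits gives coordinates on $\partial C^\Omega$ in which $\alpha$ is a nowhere zero multiple of $d\sigma+c\sin\sigma\,d\theta$. The function $g=\cos\sigma$ satisfies (4).

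*(a) ⇒ (b).* Given $U$, choose a Jordan domain $\Omega'$ with $\Omega\subset\operatorname{int}\Omega'$ and $C^{\Omega'}\subset U$.

For $0\le t\le1$, let $K_t$ be the disk of radius $t+\delta$ centered at $(t,0)$ in the body frame. The domains $C_{K_t}$ increase, and they are collared by the proof of Theorem 2. They lead from a model obstacle to $C^{\Omega''}$, where $\Omega''=\overline{B(p,1+\delta)}$.

Take $\delta$ so large that $\Omega'\subset\operatorname{int}\Omega''$, and shrink $\Omega''$ to $\Omega'$ through nested Jordan domains. All of them are hyperbolic by Lemma 3. Lemma 2 now gives (b).

Suppose instead that $\Omega\supset\overline{B(p,1)}$. Take $\delta$ so small that $\Omega''\subset\operatorname{int}\Omega'$, and grow $\Omega''$ to $\Omega'$. These domains are again hyperbolic. The whole family lies in $U$, so the reduction is local.

*(b) ⇒ (c).* This is immediate from (2).

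*(c) ⇒ (a).* Suppose $\Omega$ has no closed track. By continuity, neither does a slightly larger Jordan domain $\Omega'$. By (c), there is a set $Y=h^{-1}(N)\subset\operatorname{int}C^{\Omega'}$.

Let $\Lambda_0\subset\partial N$ be the motion that drives forward once counterclockwise around the model circle. Along $\Lambda_0$, the tangent plane of $\partial N$ equals $\ker\alpha$. The same holds for $\partial Y$ along $\Lambda=h^{-1}(\Lambda_0)$.

Choose a model obstacle $N_\infty$, concentric with $N$, whose interior contains $N$, $C^{\Omega'}$ and the support of $h$. Then

$$N_\infty\setminus\operatorname{int}Y=h^{-1}(N_\infty\setminus\operatorname{int}N)$$

is a torus times an interval. In it, $\Lambda$ is isotopic to the forward circuit of the large circle, along which $y$ and $\psi$ each wind once. The set $N_\infty\setminus\operatorname{int}C^{\Omega'}$ is a collar of $\partial N_\infty$. Removing it shows that $C^{\Omega'}\setminus\operatorname{int}Y$ is also a torus times an interval.

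Embed $C^{\Omega'}$ in $S^3$ by Lemma 4. Then $S^3\setminus\operatorname{int}Y$ is a solid torus with meridian $\Lambda$. A meridian disk gives $\Lambda$ the same framing as $\partial Y$ does, and the contact planes do not twist relative to $\partial Y$. So $\Lambda$ is a Legendrian unknot with Thurston–Bennequin invariant $0$. This contradicts (B1). ∎

### A.2 Proof of Theorem 4

**Part (a).** By Lemma 4, a Jordan domain without a closed track has area less than $2\pi$. If the area exceeds $2\pi$, a slightly smaller Jordan domain has a closed track, and Lemma 3 gives hyperbolicity.

**Part (b).** We may assume $a>0$. We build a closed path whose transport is close to a nontrivial rotation, and then approximate it by simple curves.

*Step 1: transport around thin petals.* Let $F_t$ be the transport along the segment from $(0,0)$ to $(t,0)$. It is the time $t$ flow of $-\sin\psi\,\partial_\psi$, so $\tan(F_t(\psi)/2)=\mathrm e^{-t}\tan(\psi/2)$. The pullback of $\partial_\psi$ is therefore

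$$E(t):=F_t^*\partial_\psi=(\cosh t+\sinh t\cos\psi)\,\partial_\psi.$$

A *profile* is a smooth function $w:[0,b]\to[0,1)$ that vanishes at both ends. For small $\Delta>0$, its *petal* is the set $\{0\le t\le b,\ |\theta|\le\Delta w(t)/2\}$ in polar coordinates $(t,\theta)$. Let $\gamma_\Delta(w)$ be the loop from the origin that goes out along $\theta=-\Delta w/2$ and returns along $\theta=\Delta w/2$.

The transport $M_\Delta(w)$ of this loop depends smoothly on $\Delta$ and is the identity at $\Delta=0$. By (9), deforming a path with fixed endpoints changes its transport, to first order, by the integral of $J\partial_\psi$ pulled back to the starting point. Here each side of the petal contributes $J=tw(t)/2$. Hence, in the Möbius group,

$$M_\Delta(w)=\exp\big(\Delta V(w)+O(\Delta^2)\big),\qquad V(w)=\int_0^bE(t)\,w(t)\,t\,dt. \tag{12}$$

Since $E(t)=\cosh(t-c)E(c)+\sinh(t-c)E'(c)$ for every $c$, we have

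$$\int\sinh(t-c)\,wt\,dt=0\quad\Longrightarrow\quad V(w)=\Big(\int\cosh(t-c)\,wt\,dt\Big)E(c). \tag{13}$$

*Step 2: two profiles.* Choose $d\ge2$ large and $m$ such that

$$\frac a{2\pi}\cosh\frac1d<m<1-\frac d{\sinh d}. \tag{14}$$

Put $b=2d+1$. Choose a profile $w_1$ that is positive exactly on $|t-2d|<1/d$, with $t\,w_1(t)$ symmetric about $2d$ and

$$\int\cosh(t-2d)\,w_1t\,dt=m.$$

This is possible because the bound $w_1<1$ allows any values of $t\,w_1$ below $2d-1/d$, on an interval of length $2/d$, while $m<1$. By symmetry and (13),

$$V(w_1)=m\,E(2d),\qquad\int\sinh(t-d)\,w_1t\,dt=m\sinh d.$$

Consider the convex set of profiles with $w>w_1$ on $(0,b)$, and on it the linear functional $\int\sinh(t-d)\,wt\,dt$. For $w$ near $w_1$, the functional is positive. For $w$ near $w_1+\mathbf 1_{[0,d]}$ in $L^1$, it is near

$$m\sinh d-\int_0^dt\sinh(d-t)\,dt=m\sinh d-(\sinh d-d),$$

which is negative by (14). So the functional vanishes at some such $w$. By (13), $V(w)=m_0E(d)$ with $m_0>0$.

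The small petal of $w_1$ will belong to the domain. The large petal of $w$ will only guide a spiral.

*Step 3: a half-turn.* Let $k=\lfloor\pi/(m_0\Delta)\rfloor$. By (12),

$$M_\Delta(w)^k\longrightarrow S:=\exp(\pi E(d))\qquad(\Delta\to0).$$

Write $\mathrm{Rot}_\pi$ for $\psi\mapsto\psi+\pi$. It conjugates $F_t$ to $F_{-t}$, so

$$S=F_{-d}\circ\mathrm{Rot}_\pi\circ F_d=\mathrm{Rot}_\pi\circ F_{2d}.$$

Hence $S^*\partial_\psi=E(2d)$. Since $S$ is an involution, also $S^*E(2d)=\partial_\psi$.

Consider the loop that follows $\gamma_\Delta(w)$ exactly $k$ times, then follows $\gamma_\Delta(w_1)$, and then retraces the $k$ circuits. Its transport is

$$M_\Delta(w)^{-k}\circ M_\Delta(w_1)\circ M_\Delta(w)^k=\exp\big(\Delta m\,\partial_\psi+o(\Delta)\big). \tag{15}$$

*Step 4: all sectors together.* Let $\Delta=2\pi/L$ with $L$ an integer. Concatenate, in counterclockwise order, the $L$ copies of this loop rotated by multiples of $\Delta$.

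Rotating a loop conjugates its transport by a rotation of the heading circle. So (15) holds uniformly for all copies. As $L\to\infty$, the total transport tends to the rotation by $2\pi m$, which has no fixed point because $0<m<1$. Fix $L$ so large that the total transport has no fixed point.

By (14), the $L$ small petals have total area

$$2\pi\int w_1t\,dt\ \ge\ \frac{2\pi m}{\cosh(1/d)}\ >\ a.$$

*Step 5: a simple curve.* The large petals meet only at the origin, because $w<1$. From each small petal discard the segments where $w_1=0$. What remains is a topological disk in the interior of the corresponding large petal.

In each large petal, draw a simple arc as follows. It starts at the origin and spirals inward $k$ times, close to the boundary. It then follows the axis of the petal, from a point near the origin inside the last turn, to the small disk.

The arcs and disks form a tree with a disk at the end of each branch. Surround this set by a smooth simple closed curve that closely follows both sides of each arc and the boundary of each disk. The curve encloses area greater than $a$.

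Let the pitch of the spirals and the distance from the curve to the tree tend to zero. The curves then converge uniformly, with bounded lengths, to the path of Step 4, apart from retraced segments that do not affect transport.

Transport is continuous under such convergence. Indeed, for two paths $y$ and $\tilde y$, integration by parts bounds $\int n(\psi)\cdot d(y-\tilde y)$ by a constant times $\sup|y-\tilde y|$. Gronwall's inequality then bounds the difference of the headings in the same way.

Having no fixed point is an open condition. So a sufficiently close curve bounds a Jordan domain of area greater than $a$ with no closed track. ∎

### A.3 Proof of the Result in Section 4

**Proof of Theorem 5.** The supports of the $h_i$ are disjoint and lie in $\mathcal F_0$. Hence

$$\mathcal F_{map}=\mathcal F_0\setminus\bigcup\operatorname{int}h_i^{-1}(N_i),$$

and the first assertion follows from (2). The model disks are disjoint from each other, from the unknown obstacles, from the workspace boundary and from the goal. So (B5) applies to $\mathcal F_{model}$.

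Because $h$ is kinematic, $[D_qh]^{-1}$ maps the range of $\mathbf B(h(q))$ onto the range of $\mathbf B(q)$. On that range $\mathbf B\mathbf B^\top$ is the identity. Therefore

$$D_qh\ \mathbf B(q)\,\mathbf u(q)=\mathbf B(h(q))\,\hat{\mathbf u}(h(q)),$$

and $h$ maps closed-loop solutions bijectively to model solutions. Invariance and monotonicity follow. Finally, $h$ preserves null sets and is the identity near $\{x_d\}\times S^1$, so almost global convergence transfers as well. ∎

## B Quoted Results

A curve is *Legendrian* if it is tangent to the contact planes. The *twisting* of a Legendrian curve relative to a surface containing it is the signed number of full turns that the contact planes make relative to that surface.

**(B1) Bennequin [2].** Give $S^3\subset\mathbb C^2$ the contact form $|\zeta_1|^2d\arg\zeta_1+|\zeta_2|^2d\arg\zeta_2$. A Legendrian curve that bounds an embedded disk has twisting at most $-1$ relative to that disk. This twisting is its Thurston–Bennequin invariant.

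**(B2) Giroux [10, Section 4].** Let $T^2\times\mathbb R$ carry a translation-invariant contact structure. Its *dividing set* is the set of points of $T^2$ where the $\mathbb R$-direction lies in the contact plane. Suppose this set consists of $2k$ parallel essential circles. Then the structure is tight, and the semi-local Bennequin inequality applies. In particular, let a simple closed curve in $T^2\times\{0\}$ have intersection number $\pm1$ with each dividing circle. If an isotopy makes this curve Legendrian, its twisting relative to the image of $T^2\times\{0\}$ is at most $-k$.

**(B3) Waldhausen [17, Section 3].** An embedded torus in $T^2\times\mathbb R$ whose inclusion induces an isomorphism of fundamental groups is isotopic to $T^2\times\{0\}$.

**(B4) Gray stability [8, Section 2.2].** For a smooth family of contact forms $\alpha_\lambda$, there is a unique field $Z_\lambda\in\ker\alpha_\lambda$ with $\iota_{Z_\lambda}d\alpha_\lambda=-\partial_\lambda\alpha_\lambda$ on $\ker\alpha_\lambda$. Its flow, where defined, carries $\ker\alpha_0$ to $\ker\alpha_\lambda$.

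**(B5) Arslan and Koditschek [1, Proposition 12]; see also [15, Theorem 2].** Consider a convex workspace with separated convex obstacles that satisfy the curvature assumption of [1], as disks do. The differential drive law of [1] leaves the freespace positively invariant and never increases the distance to the goal. It steers almost every pose to the goal position.
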